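\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informaltheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ge}{G_{\mathrm{early}}}
\newcommand{\Gl}{G_{\mathrm{late}}}

\title{A Short Proof of Simultaneous Competitive and Regret Guarantees\\
for TCP Acknowledgment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit TCP acknowledgment with expert advice.
Harada, Kawase, and Sumita proved that $k$ randomized online experts can be combined into an online algorithm that never pays more than $(2+\varepsilon)\OPT$ and has expected regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
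We give a short, self-contained proof of their theorem, with the cost bound sharpened to $2\OPT+\varepsilon$.
Our algorithm saves up a fixed budget, then follows a perturbed leader, and starts over if the budget runs out.
Since the budget runs out with probability at most one half, it is enough to analyze a single attempt.
\end{abstract}

\section{Introduction}

In TCP acknowledgment, packets arrive over time and accrue waiting cost until they are served by an acknowledgment of unit cost.
The best competitive ratio of a deterministic algorithm is two \citep{dgs}, so no smaller ratio can hold for all outcomes of a randomized algorithm.
On a particular input, however, some policy from a given list of experts may do much better than this ratio promises.

\citet{hks} showed that a single algorithm can nearly match both benchmarks.
It is $(2+\varepsilon)$-competitive for all outcomes of its random choices, and its expected regret against the best expert grows only as the square root of the offline optimum $\OPT$.
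Their algorithm works in blocks whose sizes depend on its past performance.
In each block it retunes a learner and moves back and forth, at a random cost difference, between this learner and a randomized threshold algorithm.
A separate recovery procedure runs between blocks when needed, and two drift estimates are used to add up the contributions.
Our goal is to reach the same conclusion with fewer parts.

\subsection{Our results}

We prove the main theorem of \citet[Theorem~3.1]{hks}, with an additive $\varepsilon$ in place of the multiplicative one.

\begin{informaltheorem}[Upper bound; see Theorem~\ref{thm:main}]
Given $0<\varepsilon<1$ and $k\ge1$ randomized online experts, one can construct a randomized online algorithm that always pays at most $2\OPT+\varepsilon$ and has expected regret
\[
 O\left(\sqrt{\OPT\log(k+1)}+\log\frac1\varepsilon\right)
\]
against the expert of least realized cost.
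It knows neither $\OPT$ nor the number $n$ of packets in advance, and its number of operations is polynomial in $k$ and $n$.
\end{informaltheorem}

A nonempty input has $\OPT\ge1$, so the bound $(2+\varepsilon)\OPT$ follows.
The proof invokes no earlier result on TCP acknowledgment or online learning.
We do not revisit the matching lower bounds of \citet[Section~4]{hks}.

\subsection{Overview of techniques}

\paragraph{Learning with switching costs.}
We follow the perturbed leader, but perturb the \emph{square roots} of the experts' costs.
The perturbations are drawn once, and nothing has to be tuned to the length of the input.
The regret at all times is bounded by one nonnegative, nondecreasing process.
We may therefore stop the learner whenever we like, and Markov's inequality is the only tail bound on the regret that we need.

\paragraph{Maintaining the competitive guarantee.}
The budget of an algorithm is twice the current offline cost minus its own cost.
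We build a baseline whose budget never falls below $-\varepsilon$ and grows linearly, up to a deficit of expected size $O(\log(2/\varepsilon))$.
The baseline repeats a trial with at most two acknowledgments, and analyzing a trial only requires offline schedules with at most one.

The full algorithm follows the baseline until the budget reaches a fixed level.
It then runs the learner, with the same baseline as an extra expert.
The baseline's budget keeps growing linearly, while the learner falls behind the baseline only by a square-root term.
Hence, with probability at least one half, the learner is never interrupted.
If it is interrupted, we start over.

\subsection{Related work}

\paragraph{Competitive analysis of TCP acknowledgment.}
The optimal ratio in expectation is $e/(e-1)$ \citep{seiden,kkr}, and \citet{basiak} examine how it deteriorates when the ratio of every outcome is also constrained.
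Our trials use the greedy rule of \citet{dgs} and the threshold-one rule of \citet{kkr}, each for at most one acknowledgment.

\paragraph{Simultaneous competitive and regret guarantees.}
The closest work is that of \citet{hks}, and several of our ingredients are theirs.
These are the budget and the superadditivity behind it, the extra acknowledgment at a switch, and the use of a ratio below two to make the budget grow.
So is the idea of short trials in which a fair coin chooses between a safe policy and one that risks a fraction of the budget.
Our trials are a smaller version of theirs, and one potential function lets them replace both their recovery procedure and their randomized threshold algorithm.
Playing a default action until a budget permits learning is familiar from conservative bandits \citep{wu}.
\citet{dm} combine a competitive baseline with regret minimization, with guarantees in expectation.

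\paragraph{Combining online algorithms.}
Experts with switching costs are used to combine online algorithms by \citet{bb} and \citet{gvw}.
Following the perturbed leader goes back to \citet{hannan}, and we count leader changes by the memorylessness argument of \citet{kv}.
Variants that need no advance bound on the losses are given by \citet{hp}, who also express their bounds in terms of square roots of losses, and by \citet{ekw}.
Our variant is chosen because it has a short analysis that covers switches and all times at once.

\section{Model}
\label{sec:model}

We work in the model of \citet{hks}.
Packets arrive at times $a_1\le\dots\le a_n$, fixed in advance and revealed online.
By starting the clock earlier, we assume $a_1>0$.
After seeing the arrivals at a given time, an algorithm with pending packets may serve all of them by an acknowledgment of cost one.
Each pending packet costs one per unit of time, and every packet must eventually be served.
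Let $C_A(t)$ be the cost of algorithm $A$ up to and including time $t$, let $C_A$ be its total cost, and let $\OPT\le n$ be the least total cost of an offline schedule.

The experts $A_1,\dots,A_k$ are randomized online algorithms whose randomness is independent of ours.
At each time, our algorithm $\ALG$ sees their decisions before making its own.
Its expected regret is $\Reg(\ALG)\coloneqq\E[C_{\ALG}-\min_{1\le i\le k}C_{A_i}]$.
When $\ALG$ follows another algorithm until some condition holds, it tests the condition after carrying out that algorithm's current decision.

For $s\le t$, consider only the packets arriving in $(s,t]$.
Let
\[
 W^s(t)\coloneqq\sum_{r:\,s<a_r\le t}(t-a_r)
\]
be their waiting cost up to $t$ if none is served.
Let $\OPT^s(t)\le\OPT$ be the least cost up to $t$ of any schedule for them, where packets may still be pending at $t$.
We drop the superscript when $s=0$.
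Both quantities are known at time $t$.
Both are nondecreasing and continuous in $t$, since truncating a schedule cannot raise its cost and prolonging it costs at most $n$ per unit of time.
For $s\le t\le u$, we have
\begin{align}
 \OPT^s(u)\ \ge\ \OPT^s(t)+\OPT^t(u)\ \ge\ \OPT^s(t)+\min\{1,W^t(u)\}.
 \label{eq:super}
\end{align}
The first inequality follows by cutting a schedule at $t$ and dropping the earlier packets from its second part.
The second holds because a schedule either pays for an acknowledgment or pays all the waiting cost.
All constants hidden in $O(\cdot)$ are absolute.

\section{Simultaneous competitive and regret guarantees}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $0<\varepsilon<1$, and let $A_1,\dots,A_k$ be randomized online experts, where $k\ge1$.
Some randomized online algorithm $\ALG$ has the following two properties on all inputs.
For all outcomes of the random choices, $C_{\ALG}\le\min\{2\OPT+\varepsilon,\ (2+\varepsilon)\OPT\}$.
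Moreover,
\[
 \Reg(\ALG)\le O\left(\sqrt{\OPT\log(k+1)}+\log\frac1\varepsilon\right).
\]
\end{theorem}

Section~\ref{sec:policies} compares two policies for a single trial, and Section~\ref{sec:learning} describes the learner.
Section~\ref{sec:budget} chains trials together to obtain the baseline.
Section~\ref{sec:full} joins the baseline and the learner and proves the theorem.

\subsection{Two competitive policies}
\label{sec:policies}

A \emph{trial} starts with no pending packets and has a parameter $0<\delta\le1/12$.
In this subsection, we measure time from the start of the trial and number only the packets that arrive afterwards.
The \emph{gain} of the trial at time $t$ is $2\OPT(t)$ minus its cost so far.
If no packet arrives, the trial goes on forever at no cost, so suppose that one does.

Let $s$ be the time at which $W(s)=1-\delta$.
Let $T$ be the earlier of $\min_j(a_j+1/j)$ and the time at which $W$ reaches $3/2$.
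For a time $x$, let $x^+$ be the time at which $W^x$ reaches one, with $x^+=\infty$ if no packet arrives after $x$.
Each of these times is recognized when it occurs.
A trial uses one of two policies.
\begin{itemize}
\item The \emph{early policy} acknowledges at $s$ and at $s^+$, and then ends.
\item The \emph{late policy} acknowledges at $T$.
At time $s^+$, it acknowledges any pending packets and ends, provided that this leaves a gain of at least $1/4$.
Otherwise, it acknowledges at $T^+$ and then ends.
\end{itemize}
Let $\Ge$ and $\Gl$ be their final gains, taken to be $\infty$ for a policy that never ends.

\begin{lemma}
\label{lem:trial}
We have $s<T<s^+\le T^+$, so both policies are well defined.
Each costs at most $5$ and has gain at least $-\delta$ at all times.
Moreover, $\Gl\ge0$, and
\[
 \Ge\ge\delta\qquad\text{or}\qquad\Gl\ge1/4.
\]
\end{lemma}

\begin{proof}
Since $W(a_j+1/j)\ge1$ for every $j$, we have $1\le W(T)\le3/2$.
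Thus, $s<T$ and $s^+\le T^+$.
We claim that $\OPT(t)=W(t)$ for $t\le T$.
Indeed, two acknowledgments cost more than $W(t)$, and a single one that serves $j$ packets saves at most $j(t-a_j)\le1$ in waiting cost.
For $x\in\{s,T\}$ and finite $t\in[x,x^+]$, inequality \eqref{eq:super} now gives
\begin{align}
 \OPT(t)\ge W(x)+W^x(t).
 \label{eq:trial}
\end{align}
In particular, if $s^+$ is finite, then $\OPT(s^+)\ge2-\delta>\OPT(T)$.
Hence, $T<s^+$.

Consider the policy whose first acknowledgment is at $x$.
It costs at most $W(x)+3\le5$, and its gain before $x$ is $W(t)\ge0$.
From $x$ on, its waiting cost is the right-hand side of \eqref{eq:trial}.
Its gain is therefore at least $W(x)+W^x(t)-1$ before it ends, and at least $W(x)+1-2$ if it ends at $x^+$.
Both bounds are at least $W(x)-1$, which equals $-\delta$ for the early policy and is nonnegative for the late one.
If the late policy ends by its test at $s^+$, its gain is at least $1/4$ by definition.

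It remains to prove the last assertion.
It is trivial if $s^+=\infty$.
Otherwise, the early policy costs $4-\delta$, so $\OPT(s^+)\ge2$ implies $\Ge\ge\delta$.
Also, $W(T)=3/2$ implies $\Gl\ge1/4$ by the previous paragraph.
We may thus assume that $\OPT(s^+)<2$ and that $T=a_j+1/j$ for some $j$.
Since $s^+>T$, acknowledging at $a_j$ saves more than one in waiting cost up to $s^+$.
A schedule attaining $\OPT(s^+)$ therefore has exactly one acknowledgment, say at time $r$, and
\[
 W(r)+W^r(s^+)<1.
\]
Here $r>s$ because $W^s(s^+)=1$, and $r<T$ because $W(T)\ge1$.
It follows that
\[
 W^T(s^+)\le W^r(s^+)<1-W(s)=\delta.
\]
Ending at $s^+$ thus leaves the late policy a gain of at least
$2(2-\delta)-(3/2+\delta+2)=1/2-3\delta\ge1/4$.
\end{proof}

\subsection{Learning with switching costs}
\label{sec:learning}

The learner $A_{\mathrm L}$ starts at a time $t_1$ with no pending packets.
It observes the experts and one more algorithm $A_0$, which will be our baseline.
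Each of them has finite total cost and handles all packets arriving after $t_1$, possibly along with earlier ones.
Let $L_i(t)$ be the cost of $A_i$ during $(t_1,t]$, and set
\[
 L_*(t)\coloneqq\min_{0\le i\le k}L_i(t),\qquad \lambda\coloneqq\ln(k+1)\ge\ln2.
\]
The value of a nondecreasing function at $t=\infty$ means its limit.

\begin{algorithm2e}[htbp]
\caption{Following the perturbed leader ($A_{\mathrm L}$)}
\label{alg:learner}
Draw independent exponential random variables $p_0,\dots,p_k$ of mean one\;
At time $t$, give $A_i$ the \emph{score} $\sqrt{\lambda\lfloor L_i(t)\rfloor}-p_i$, and call the algorithm of least score the \emph{leader}, breaking ties by index\;
Acknowledge any pending packets whenever the leader changes or the leader acknowledges\;
\end{algorithm2e}

\begin{lemma}
\label{lem:learner}
Fix the input, the time $t_1$, and the executions of $A_0,\dots,A_k$.
There is a nonnegative, nondecreasing random function $R$ such that, for all $t\in[t_1,\infty]$, the cost of $A_{\mathrm L}$ during $(t_1,t]$ is at most $L_*(t)+R(t)$, and
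\[
 \E[R(t)]=O\bigl(\sqrt{\lambda L_*(t)}+\lambda\bigr).
\]
\end{lemma}

\begin{proof}
The scores are right-continuous step functions, and they jump at finitely many times that do not depend on the $p_i$.
Let $P=\max_ip_i$, let $U(t)$ be $P$ plus the least score, and let $\nu(t)$ count the leader changes in $(t_1,t]$.
Then $U$ is nondecreasing, $U(t_1)=0$, and
\begin{align}
 U(t)\le\sqrt{\lambda L_*(t)}+P.
 \label{eq:U}
\end{align}

Suppose that $A_i$ becomes the leader at time $u\ge t_1$ and leads throughout $[u,v]$.
The learner has no pending packets at $u$ and then copies $A_i$, so it pays at most $L_i(v)-L_i(u)$ during $(u,v]$.
On $[u,v]$, the nonnegative function $\sqrt{\lambda\lfloor L_i\rfloor}$ equals $U$ minus the constant $P-p_i\ge0$.
Its square therefore grows by no more than $U^2$ does, which gives
\[
 L_i(v)-L_i(u)\le\frac{U(v)^2-U(u)^2}{\lambda}+1.
\]
We sum over the $\nu(t)+1$ periods of leadership and add one acknowledgment for each change.
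The learner's cost is then at most $U(t)^2/\lambda+2\nu(t)+1$.
By \eqref{eq:U}, this is at most $L_*(t)+R(t)$ for
\[
 R(t)\coloneqq2P\sqrt{L_*(t)/\lambda}+P^2/\lambda+2\nu(t)+1.
\]

We next show that $\E[\nu(t)]\le\E[U(t)]$.
Fix a jump time, and condition on the leader $A_i$ just before it and on all $p_j$ with $j\ne i$.
Given these $p_j$, the event that $A_i$ leads says only that $p_i$ exceeds a certain threshold.
By memorylessness, the gap between its score and the next smallest one is a nonnegative constant plus an exponential variable $\xi$ of mean one.
Let $d\ge0$ be the jump in the score of $A_i$, which does not depend on $p_i$.
The leader can change only if $\xi\le d$, while $U$ increases by at least $\min\{\xi,d\}$.
Since
\[
 \Pr(\xi\le d)=1-e^{-d}=\E[\min\{\xi,d\}],
\]
the probability of a change is at most the expected increase of $U$.
Summing over the jump times proves the claim.

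Finally, a union bound gives $\Pr(P>\lambda+x)\le e^{-x}$ for $x\ge0$.
Thus, $\E[P]=O(\lambda)$ and $\E[P^2]=O(\lambda^2)$, and the bound on $\E[R(t)]$ follows from the claim and \eqref{eq:U}.
\end{proof}

\subsection{Increasing the budget}
\label{sec:budget}

The baseline $A_0$ starts with a credit of $\varepsilon$ and risks a small part of its current holdings in each trial.

\begin{algorithm2e}[htbp]
\caption{The baseline ($A_0$)}
\label{alg:baseline}
Set $\beta_0\gets\varepsilon$\;
\For{$m=0,1,\dots$}{
 Run a trial with $\delta=\min\{\beta_m,1\}/12$, choosing its policy by a fresh fair coin\;
 Set $\beta_{m+1}$ to $\beta_m$ plus the final gain of this trial\;
}
\end{algorithm2e}

\begin{lemma}
\label{lem:baseline}
There is an absolute constant $\gamma>0$ with the following property.
For each input, there is a random variable $Z\ge0$ with $\E[Z]=O(\log(2/\varepsilon))$ such that, for all outcomes and all $t$,
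\[
 C_{A_0}(t)\le2\OPT(t)+\varepsilon
 \qquad\text{and}\qquad
 C_{A_0}(t)\le(2-\gamma)\OPT(t)+Z.
\]
\end{lemma}

\begin{proof}
Every completed trial serves a packet, so there are at most $n$ of them.
Set $\beta_m=\infty$ if fewer than $m$ trials are ever completed.
By Lemma~\ref{lem:trial}, all $\beta_m$ are positive.
If exactly $m$ trials are complete at time $t$, that lemma and \eqref{eq:super} give $C_{A_0}(t)\le5(m+1)$ and
\begin{align}
 2\OPT(t)+\varepsilon-C_{A_0}(t)\ge\beta_m-\min\{\beta_m,1\}/12>0.
 \label{eq:holdings}
\end{align}
This proves the first bound.

For the second, we use the decreasing potential $V(\beta)=e^{-\beta}/\beta$, with $V(\infty)=0$.
For $0<\beta<\infty$ and $\delta=\min\{\beta,1\}/12$, we have
\[
 \frac{V(\beta+\delta)}{V(\beta)}\le\frac{12}{13},\qquad
 \frac{V(\beta-\delta)}{V(\beta)}\le\frac{12}{11}\,e^{1/12}\le1.2,\qquad
 \frac{V(\beta+1/4)}{V(\beta)}\le e^{-1/4}\le0.78.
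\]
The first estimate uses $\beta/(\beta+\delta)=12/13$ if $\beta\le1$, and $e^{-\delta}\le12/13$ otherwise.
In the two cases of Lemma~\ref{lem:trial}, a trial thus multiplies the potential, in conditional expectation, by at most $(12/13+1)/2$ and $(1.2+0.78)/2$, respectively.
Both factors are at most $0.99$, so $\E[V(\beta_m)]\le e^{-m/100}/\varepsilon$.
Define
\[
 Y\coloneqq\ln\Bigl(1+\sum_{m\ge0}e^{m/200}\,V(\beta_m)\Bigr).
\]
The sum has expectation $O(1/\varepsilon)$, and hence $\E[Y]=O(\log(2/\varepsilon))$ by Jensen's inequality.
For every $m$, we have $e^{-2\beta_m}\le V(\beta_m)\le e^{Y-m/200}$, that is, $\beta_m\ge m/400-Y/2$.
Substituting this and $m\ge C_{A_0}(t)/5-1$ into \eqref{eq:holdings} yields
\[
 2\OPT(t)-C_{A_0}(t)\ge C_{A_0}(t)/2000-Y-2.
\]
The second bound follows with $\gamma=2/2001$ and $Z=Y+2$.
\end{proof}

\subsection{The full algorithm}
\label{sec:full}

Set $B\coloneqq\theta\,(\lambda+\ln(2/\varepsilon))$, where $\theta\ge2$ is an absolute constant chosen in Lemma~\ref{lem:attempt}.
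Note that $B>2$.
Each iteration of Algorithm~\ref{alg:full} is called an \emph{attempt} and uses fresh randomness.
The \emph{budget} of an attempt that starts at $t_0$ is
\[
 \Phi(t)\coloneqq2\OPT^{t_0}(t)-\bigl(C_{\ALG}(t)-C_{\ALG}(t_0)\bigr).
\]
An attempt lasts forever if one of its two stopping conditions is never met.
The experts $A_1,\dots,A_k$ are never restarted.

\begin{algorithm2e}[htbp]
\caption{Saving, learning, and starting over ($\ALG$)}
\label{alg:full}
\While{true}{
 Start a new copy of $A_0$ on the packets yet to arrive\tcp*{Time $t_0$}
 Follow $A_0$ until $\Phi(t)\ge B$\;
 Acknowledge any pending packets\tcp*{Time $t_1$}
 Keep simulating $A_0$, and run a new copy of $A_{\mathrm L}$ on $A_0,\dots,A_k$ until $\Phi(t)\le1$\;
 Acknowledge any pending packets\tcp*{Time $t_2$}
}
\end{algorithm2e}

\begin{lemma}
\label{lem:attempt}
Fix the input and the executions of $A_1,\dots,A_k$, and condition on the history at the start of an attempt.
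If $\theta$ is a sufficiently large absolute constant, the attempt ends with probability at most $1/2$.
Moreover, there is a random variable $X\ge0$ with $\E[X]=O(\sqrt{\lambda\OPT}+B)$ such that, during the attempt, $\ALG$ pays at most $X$ more than each of $A_1,\dots,A_k$.
\end{lemma}

\begin{proof}
Write $F(t)=\OPT^{t_0}(t)$, which is deterministic under the conditioning.
Let $Z$ be given by Lemma~\ref{lem:baseline} for the current copy of $A_0$.
Let $R$ be given by Lemma~\ref{lem:learner} for the current learner, imagined to run forever.
We set $R(t)=0$ for $t<t_1$, and $R\equiv0$ if $t_1=\infty$.
The coins of $A_0$ determine $t_1$ and all the $L_i$, and they are independent of the learner's perturbations.
We may therefore apply Lemma~\ref{lem:learner} conditionally on these coins.
Since $L_*(t)\le C_{A_0}(t)\le2F(t)+1$, we obtain
\begin{align}
 \E[R(t)]=O\bigl(\sqrt{\lambda F(t)}+\lambda\bigr)
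 \qquad\text{for each fixed }t\in[t_0,\infty].
 \label{eq:R}
\end{align}

Suppose that the attempt ends, at time $t_2$.
Comparing the learner with $A_0$ and counting the acknowledgments at $t_1$ and $t_2$, we see that the attempt costs at most
\[
 C_{A_0}(t_2)+R(t_2)+2\le(2-\gamma)F(t_2)+Z+R(t_2)+2.
\]
As $\Phi(t_2)\le1$, this implies $\gamma F(t_2)\le R(t_2)+Z+3$.
The budget has reached $B$ earlier, so $F(t_2)\ge B/2$.
Thus, $2^{j-1}B\le F(t_2)<2^jB$ for some integer $j\ge0$.
Let $\tau_j$ be the first time at which $F$ reaches $2^jB$, or $\infty$ if there is none.
Then $t_2\le\tau_j$, and the monotonicity of $R$ gives
\begin{align}
 R(\tau_j)+Z+3\ge\gamma\,2^{j-1}B.
 \label{eq:failure}
\end{align}
For each fixed $j$, the time $\tau_j$ is deterministic and $F(\tau_j)\le2^jB$.
By \eqref{eq:R} and $\lambda+\ln(2/\varepsilon)=B/\theta$, the left-hand side of \eqref{eq:failure} has expectation $O(2^{j/2}B/\sqrt\theta)$, with a constant independent of $\theta$.
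By Markov's inequality, \eqref{eq:failure} holds with probability $O(2^{-j/2}/\sqrt\theta)$.
For large $\theta$, these probabilities sum to at most $1/2$.

We turn to the cost.
For $t<t_1$, we have $\gamma F(t)-Z\le\Phi(t)<B$.
Hence, $F(t_1)\le(B+Z)/\gamma$, whether or not $t_1$ is finite.
Following $A_0$ costs at most $2F(t_1)+1$, and the acknowledgments at $t_1$ and $t_2$ cost at most two.
Whenever the learner is stopped, and also if it is never stopped, it pays at most $R(\infty)$ more than any expert over the same period.
We can thus take $X=2(B+Z)/\gamma+3+R(\infty)$.
Its expectation is as claimed by \eqref{eq:R} and $F(\infty)\le\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All costs vanish on the empty input, so assume $\OPT\ge1$.

\paragraph{Competitive guarantee.}
While an attempt follows $A_0$, its budget is at least $-\varepsilon$ by Lemma~\ref{lem:baseline}.
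After the acknowledgment at $t_1$, the budget is at least $B-1>1$, and it stays above one before $t_2$.
The budget is continuous except for a drop of one at each acknowledgment.
At most one acknowledgment is sent at $t_2$, since it leaves nothing pending.
A completed attempt therefore ends with a nonnegative budget.
It also serves a packet, so there are at most $n+1$ attempts.
Adding up their budgets and using \eqref{eq:super}, we obtain $C_{\ALG}(t)\le2\OPT(t)+\varepsilon$ for all $t$.
In particular, all packets are eventually served, and $C_{\ALG}\le2\OPT+\varepsilon\le(2+\varepsilon)\OPT$.

\paragraph{Regret bound.}
If $\OPT<\lambda$, the regret is at most $C_{\ALG}\le3\OPT\le3\sqrt{\lambda\OPT}$.
Otherwise, $B=O(\sqrt{\lambda\OPT}+\log(1/\varepsilon))$.
Fix the executions of the experts.
By Lemma~\ref{lem:attempt}, the $h$th attempt starts with probability at most $2^{1-h}$.
Given that it starts, its expected contribution to the regret against the cheapest expert is at most $O(\sqrt{\lambda\OPT}+B)$.
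Summing over $h$ and then averaging over the executions of the experts completes the proof.
\end{proof}

We close by counting operations.
We treat square roots, logarithms, rounding, and random draws as single operations, and we do not count the experts' own computations.
Dynamic programming over the last acknowledgment expresses $\OPT^s(t)$, between consecutive arrivals, as a minimum of at most $n+1$ affine functions of $t$.
There are at most $n+1$ attempts, each with at most $n+1$ trials, and each simulated algorithm acknowledges at most $n$ times.
The leader is determined by the current costs, so it need not be tracked while $\ALG$ has nothing pending.
The remaining time consists of at most $n$ intervals of total length at most $C_{\ALG}\le2n+1$.
Waiting costs grow at rate at most $n$, so the scores jump $O(kn^2)$ times in these intervals.
The total number of operations is therefore polynomial in $k$ and $n$ for all outcomes.

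\end{document}
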